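\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\eps}{\varepsilon}

\title[Double reflection under non-convex running costs]{Criteria for the optimality of doubly reflected L\'evy processes under non-convex running costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
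We study discounted two-sided singular control of a L\'evy process with finite mean and jumps in either direction. The running cost is locally Lipschitz, has a negative part of at most linear growth, and need not be convex. We show that a double barrier strategy is optimal among all strategies when two functions, one for each barrier, change sign at the barriers. This contains the optimality theorem of Baurdoux and Yamazaki for spectrally negative processes. For positive control prices and a running cost bounded below, the condition is also necessary if double barrier strategies are to be optimal at every positive multiple of the prices. We then prove that suitable barriers exist, apart from degenerate monotone cases, whenever the concavity of the running cost obeys an explicit bound given by the hazard rates of the jumps. For coercive $C^1$ costs, this bound holds if and only if double barrier strategies are optimal for all processes with these hazard rate bounds, at the given prices and at all lower ones.

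\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 49J40.
\end{abstract}

\maketitle

\section{Introduction}

A controller observes a L\'evy process and may push it up or down at any time, at unit prices $C_U$ and $C_D$. A running cost $f$ is charged on the controlled state, and all payments are discounted at a rate $q>0$. This is a basic model of inventory and cash management. The simplest policy is a double barrier strategy, which reflects the process at the two ends of an interval. We ask for which running costs such a strategy is optimal.

For Brownian motion and convex $f$ the problem was solved by Harrison and Taksar \cite{HT}; see \cite{Mat} for diffusions and more general costs. Baurdoux and Yamazaki \cite{BY} treated spectrally negative L\'evy processes. Their main result, \cite[Theorem 5.2]{BY}, requires that $f(x)+qC_Ux$ be unimodal and convex to the left of its minimum, and that every member of a family of scale function convolutions change sign at most once. The last requirement is met by convex $f$.

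The restriction on the jumps has since been removed for convex costs. Noba and Yamazaki \cite{NY} did this for one-sided control. Mordecki and Oli\'u \cite{MO} did it for two-sided control, under growth and integrability conditions, by means of a Dynkin game whose value is monotone because $f'$ is. For one-sided problems there are also recent results beyond convexity. Mordecki, Muler and Oli\'u \cite{MMO} assume exponential moments, and sign and monotonicity properties of an averaged marginal cost. Saarinen \cite{Saa} gives necessary and sufficient conditions in a dividend problem for diffusions. We know of no such result for two-sided control when the process jumps in both directions and $f$ is not convex.

In this paper the L\'evy process is only assumed to have a finite mean, and $f$ is locally Lipschitz with $f^-$ of at most linear growth. Barriers may be infinite, and they may coincide if the paths have bounded variation. We proceed as follows.
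\begin{enumerate}
\item We differentiate the cost of a double barrier strategy with respect to each barrier. The signs of the derivatives are governed by two functions $\Gamma_U$ and $\Gamma_D$ that do not depend on the initial state.
\item We show that a pair of barriers at which these functions change sign is optimal among all strategies (Theorem \ref{thm:main}). The hypotheses of \cite[Theorem 5.2]{BY} imply this sign condition, and they are strictly stronger even for Brownian motion (Section \ref{sec:SN}).
\item We prove a converse. If $C_U,C_D>0$ and $f$ is bounded below, then double barrier strategies are optimal at all prices $(kC_U,kC_D)$, $k>0$, if and only if the sign condition can be met at all of them (Theorem \ref{thm:converse}).
\item We give an explicit condition for the existence of the barriers. Suppose the hazard rates of the downward and upward jump sizes are at least $\eta_-$ and $\eta_+$. For $f\in C^2$ the condition reads
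\begin{equation}\label{eq:curv}
f''\ \ge\ -\eta_-\,(f'-qC_D)^+-\eta_+\,(f'+qC_U)^- .
\end{equation}
If it holds, and $\sup f'>-qC_U$ and $\inf f'<qC_D$, then a double barrier strategy is optimal and the value function is convex (Theorem \ref{thm:explicit}).
\item We show that, for coercive $C^1$ costs, the explicit condition is equivalent to the optimality of double barrier strategies for all such processes, at the given prices and at all lower ones (Theorem \ref{thm:sharp}).
\end{enumerate}
When $\eta_-=\eta_+=0$, inequality \eqref{eq:curv} is convexity, and the conclusion is essentially that of \cite{MO}. Positive rates are available for double exponential jump diffusions, variance gamma processes and tempered stable processes. For these, \eqref{eq:curv} admits costs with infinitely many inflection points, and its non-smooth form admits costs that are strictly concave on both half-lines. If both jump tails are polynomial, only (1)--(3) go beyond convexity. We do not claim that the sign condition is necessary at a single pair of prices.

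Several ideas come from earlier work. Checking the variational inequality by comparison with strategies that have other barriers goes back to \cite{APP,Loe}, and is used in \cite{BY}. Theorem \ref{thm:main} may be seen as a two-barrier analogue of Loeffen's criterion \cite{Loe} for the dividend problem. Pathwise differentiation in the barrier was developed in \cite{Noba,NY}. The double obstacle problem of Sections \ref{sec:nec} and \ref{sec:suff} is the analytic form of the Dynkin game of \cite{KW,MO}. We prove that its solution can be monotone although $f'$ is not, by combining the standard doubling of variables (see \cite{CIL}) with a coupling of overshoots.

Section \ref{sec:model} sets up the problem. Section \ref{sec:double} studies double barrier strategies and states the sign condition. Sections \ref{sec:ver} and \ref{sec:nec} prove its sufficiency and its necessity. The explicit condition is treated in Section \ref{sec:suff}, and Section \ref{sec:ex} gives examples. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The letter $c$ denotes a constant that may change from line to line. Results of \cite{BY} are numbered as in the arXiv version.

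\section{Mathematical formulation}\label{sec:model}

Let $X$ be a real L\'evy process with Gaussian coefficient $\sigma$ and L\'evy measure $\nu$, equipped with its augmented natural filtration. It starts at $x$ under $\p_x$, and $\p=\p_0$. Monotone, compound Poisson and constant processes are all allowed. The following is in force throughout.

\begin{assump}\label{ass}
(1) $\E|X_1|<\infty$. (2) The function $f:\R\to\R$ is locally Lipschitz, and $f(x)\ge -c(1+|x|)$ for all $x$.
\end{assump}

Put $\mu:=\E X_1$. By \cite[Theorems 25.3 and 25.18]{Sato}, we have $\int (z^2\wedge|z|)\,\nu(\mathrm{d}z)<\infty$ and $\E\sup_{s\le t}|X_s|\le c(1+t)$. Hence $\sup_t e^{-qt}|X_t|$ is integrable and $e^{-qt}X_t\to0$ a.s.

Fix $q>0$ and prices $C_U,C_D\in\R$ with
\[
K:=C_U+C_D>0 .
\]
A strategy $\pi=(U,D)$ is a pair of adapted, nondecreasing, right-continuous processes with $U_{0-}=D_{0-}=0$. It is admissible if $\E_x\int_{[0,\infty)}e^{-qt}\dd(U_t+D_t)<\infty$ for all $x$. The controlled process is $Y=X+U-D$, and the cost is
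\begin{equation}\label{eq:cost}
\begin{split}
v^\pi(x)&:=\E_x\Big[\int_0^\infty e^{-qt}f(Y_t)\dd t+\int_{[0,\infty)}e^{-qt}(C_U\dd U_t+C_D\dd D_t)\Big]\\
&=\E_x\int_0^\infty e^{-qt}\big[f(Y_t)+qC_UU_t+qC_DD_t\big]\dd t .
\end{split}
\end{equation}
It lies in $(-\infty,\infty]$, because $\E_x\int_0^\infty e^{-qt}|Y_t|\dd t<\infty$. The value function $V$ is the infimum of $v^\pi$ over admissible $\pi$. A strategy is \emph{optimal} if $v^\pi(x)=V(x)$ for every $x\in\R$.

Let $f'$ be a Borel version of the derivative that is bounded on each interval where $f$ is Lipschitz, and put
\[
g:=f'+qC_U .
\]

\subsection{Two invariances}
For $\theta\in\R$, replace $(f(x),C_U,C_D)$ by $(f(x)+q\theta x,\,C_U-\theta,\,C_D+\theta)$. By \eqref{eq:cost}, this adds $\theta(x+\mu/q)$ to the cost of every strategy. It leaves $g$ and $K$ unchanged. We call this \emph{tilting}; it allows us to give $C_U$ any value.

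The problem is also invariant under replacing $X$ by $-X$ and $f(x)$ by $f(-x)$, and exchanging the roles of $U$ and $D$. This turns $g(x)$ into $qK-g(-x)$. The words ``by symmetry'' refer to this operation.

\subsection{The generator}
For smooth $u$ of at most linear growth, let
\[
\cL u(x):=\mu u'(x)+\frac{\sigma^2}2u''(x)+\int\big[u(x+z)-u(x)-zu'(x)\big]\nu(\mathrm{d}z),
\]
and let $\cL^*$ be the same operator for $-X$. If $\varphi\in C_c^\infty(\R)$, then $\int(1+|x|)|\cL^*\varphi(x)|\dd x<\infty$. So for Borel $u$ of at most linear growth, $\cL u$ is defined as a distribution by $\langle\cL u,\varphi\rangle=\int u\,\cL^*\varphi\dd x$. All relations involving $\cL$ are meant in this sense. They are stable under pointwise limits with a common linear bound. If $X$ has bounded variation and $u$ is Lipschitz, then $\cL u$ is a locally bounded function.

A subscript $\eps$ denotes convolution with a smooth probability density $\eps^{-1}\phi(\cdot/\eps)$ supported in $[-\eps,\eps]$. The operator $\cL$ commutes with this convolution and with differentiation.

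\begin{lemma}\label{lem:dist}
Let $O\subset\R$ be open, $u$ Borel of at most linear growth, and $h$ continuous. For $r,t>0$ put $\varrho=\varrho(r,t):=t\wedge\inf\{s:|X_s-X_0|>r\}$. Suppose that
\[
u(x)\le\E_x\Big[\int_0^\varrho e^{-qs}h(X_s)\dd s+e^{-q\varrho}u(X_\varrho)\Big]
\]
whenever $[x-r,x+r]\subset O$ and $t>0$. Then $(\cL-q)u+h\ge0$ on $O$.
\end{lemma}

\begin{proof}
By spatial homogeneity, $u_\eps$ and $h_\eps$ satisfy the same inequality when $[x-r-\eps,x+r+\eps]\subset O$. Dynkin's formula gives $\E_x\int_0^\varrho e^{-qs}[(\cL-q)u_\eps+h_\eps](X_s)\dd s\ge0$. Divide by $t$, let $t\downarrow0$, and then let $\eps\downarrow0$.
\end{proof}

\section{The double barrier strategies}\label{sec:double}

A \emph{band} is a nonempty closed interval $[a,b]\subset\R$ on which $f$ is Lipschitz. We allow $a=-\infty$ and $b=\infty$, and we allow $a=b$ only if $X$ has bounded variation. The Lipschitz requirement is automatic for bounded intervals.

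For $a<b$, the double barrier strategy $\pi_{a,b}=(U^{a,b},D^{a,b})$ is the solution of the Skorokhod problem on $[a,b]$. Thus $Y^{a,b}=X+U^{a,b}-D^{a,b}$ stays in $[a,b]$, the measure $\mathrm{d}U^{a,b}$ is carried by $\{t:Y^{a,b}_t=a\}$, and $\mathrm{d}D^{a,b}$ is carried by $\{t:Y^{a,b}_t=b\}$. For every c\`adl\`ag path this problem has a unique solution, which is non-anticipative \cite{KLRS}. For $a=b$, the process $D^{a,a}_t$ is $(X_0-a)^+$ plus the positive variation of $X$ on $[0,t]$, and $U^{a,a}$ is defined symmetrically. We write $v_{a,b}$ for the cost of $\pi_{a,b}$.

\subsection{Pathwise properties}
Fix a path, a time $t$, and $a<b$. Since $Y^{a,b}$ is c\`adl\`ag, $[0,t]$ splits into finitely many intervals on which its oscillation is less than $b-a$. None of them is charged by both $\mathrm{d}U^{a,b}$ and $\mathrm{d}D^{a,b}$. Merging neighbours, we obtain consecutive intervals charged alternately by $\mathrm{d}U^{a,b}$ alone and by $\mathrm{d}D^{a,b}$ alone. We call them \emph{$U$-blocks} and \emph{$D$-blocks}. There are no blocks if $U_t^{a,b}=D_t^{a,b}=0$.

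The next formula is a form of the known relation between two-sided reflection and truncated variation; see \cite{Loc} for the latter notion.

\begin{lemma}\label{lem:path}
For $b<\infty$,
\begin{equation}\label{eq:TV}
D^{a,b}_t=\sup\Big\{(X_{t_0}-b)^++\sum_{i=1}^n\big(X_{t_i}-X_{s_i}-(b-a)\big)\Big\},
\end{equation}
where the supremum is over $n\ge0$ and $0\le t_0\le s_1\le t_1\le\dots\le t_n\le t$, with $n=0$ if $a=-\infty$. Moreover:
\begin{enumerate}
\item $D^{a,b}_t$ is a nondecreasing, convex, $1$-Lipschitz function of the starting point. If $a<b$, its derivative, where it exists, is $1$ if the first block is a $D$-block and $0$ otherwise. The symmetric statement holds for $U^{a,b}_t$.
\item $U^{a,b}_t$ and $D^{a,b}_t$ are nonincreasing and continuous in $b$. This includes $b=\infty$ and, for paths of bounded variation, $b=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a=b$, \eqref{eq:TV} follows from the definition of positive variation. Let $a<b$. Since $Y\in[a,b]$, we have $D_{t_0}\ge(X_{t_0}-b)^+$ and $D_{t_i}-D_{s_i}\ge X_{t_i}-X_{s_i}-(b-a)$. This gives ``$\ge$''.

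For the converse, choose in each block a time at which $Y$ is at the corresponding barrier and after which less than $\eps$ of the mass of the block remains. Let $s_i<t_i$ be the times chosen in a $U$-block and in the next $D$-block. Then
\[
X_{t_i}-X_{s_i}-(b-a)=(D_{t_i}-D_{s_i})-(U_{t_i}-U_{s_i})
\]
is within $2\eps$ of the mass of that $D$-block. If the first block is a $D$-block, let $t_0$ be its chosen time, so that $X_{t_0}-b=D_{t_0}\ge0$. Otherwise take $t_0=0$; the first term is then not needed. Letting $\eps\downarrow0$ proves \eqref{eq:TV}.

Monotonicity, convexity and the Lipschitz bound in (1) follow from \eqref{eq:TV}. The choices just made show that the right derivative is $1$ if the first block is a $D$-block, and that the left derivative is $0$ otherwise. Finally, \eqref{eq:TV} and its counterpart for $U$ are finite, convex and nonincreasing in $b\in(a,\infty)$, and constant for large $b$. Continuity at $b=a$ follows by interchanging two suprema.
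\end{proof}

\begin{lemma}\label{lem:cost}
For every band, $\pi_{a,b}$ is admissible. The function $v_{a,b}$ is Lipschitz, has slope $-C_U$ on $(-\infty,a)$ and slope $C_D$ on $(b,\infty)$, and satisfies
\begin{equation}\label{eq:harm}
(\cL-q)v_{a,b}+f=0\quad\text{on }(a,b).
\end{equation}
The map $b\mapsto v_{a,b}(x)$ is continuous on the set of $b$ for which $[a,b]$ is a band.
\end{lemma}

\begin{proof}
The first term in \eqref{eq:TV} is at most $|b|+\sup_{s\le t}|X_s|$. If $a=b$, the sum is bounded by a subordinator with finite mean. If $0<b-a<\infty$, let $T_0=0$ and $T_{j+1}=\inf\{t>T_j:|X_t-X_{T_j}|>(b-a)/2\}$. The sum is then at most $\sum_{j\ge1,\,T_j\le t}|X_{T_j}-X_{T_{j-1}}|$, and
\[
\E\sum_{j\ge1}e^{-qT_j}|X_{T_j}-X_{T_{j-1}}|=\frac{\E[e^{-qT_1}|X_{T_1}|]}{1-\E e^{-qT_1}}<\infty .
\]
Together with the symmetric bounds for $U^{a,b}$, this proves admissibility.

By Lemma \ref{lem:path}(1), each of $U^{a,b}_t$, $D^{a,b}_t$ and $Y^{a,b}_t$ is $1$-Lipschitz in the starting point. So $v_{a,b}$ has Lipschitz constant at most $|C_U|+|C_D|+q^{-1}\sup_{[a,b]}|f'|$. The slopes outside the band come from the push at time $0$. If $[x-r,x+r]\subset(a,b)$, no control is used before $\varrho(r,t)$. The strong Markov property and Lemma \ref{lem:dist}, applied to $\pm(v_{a,b},f)$, then give \eqref{eq:harm}. Continuity in $b$ follows from Lemma \ref{lem:path}(2) and dominated convergence in \eqref{eq:cost}.
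\end{proof}

\subsection{Moving one barrier}
Let $[a,b]$ be a band with $a<b$. Using the processes reflected at only one of the barriers, define, for $b<\infty$ and for $a>-\infty$ respectively,
\begin{align*}
\Gamma_D(a,b)&:=K-\E_b\int_0^{T^\downarrow}e^{-qt}g(Y^{-\infty,b}_t)\dd t, & T^\downarrow&:=\inf\{t\ge0:Y^{-\infty,b}_t<a\},\\
\Gamma_U(a,b)&:=K+\E_a\int_0^{T^\uparrow}e^{-qt}\big[g(Y^{a,\infty}_t)-qK\big]\dd t, & T^\uparrow&:=\inf\{t\ge0:Y^{a,\infty}_t>b\}.
\end{align*}
These functions are invariant under tilting and are exchanged by symmetry. In terms of the drawdown $R_t:=\sup_{s\le t}X_s-X_t$ and its running maximum $R^*_t$,
\begin{equation}\label{eq:GammaR}
\Gamma_D(a,b)=K-\E\int_0^\infty e^{-qt}g(b-R_t)1_{\{R_t^*\le b-a\}}\dd t .
\end{equation}
In particular, another version of $f'$ changes $\Gamma_D(a,\cdot)$ only on a null set.

\begin{proposition}\label{prop:move}
Let $[a,b]$ be a band and $a<b<b'<\infty$. Then
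\begin{equation}\label{eq:move}
v_{a,b}(x)-v_{a,b'}(x)=\int_b^{b'}\Gamma_D(a,s)\,\xi_{a,s}(x)\dd s,\qquad x\in\R,
\end{equation}
where $\xi_{a,s}$ is nonnegative, nondecreasing, bounded uniformly in $s\in[b,b']$, and satisfies $(\cL-q)\xi_{a,s}\le0$ on $(a,\infty)$.
\end{proposition}

\begin{proof}
By tilting, assume $C_U=0$, so that $C_D=K$ and $f'=g$. Fix a path, a time $t$ and $s>a$, and consider the blocks for the band $[a,s]$. Let $N_t^s$ be the number of $D$-blocks. Let $\chi_t^s$ be $1$ if the last block is a $D$-block and $0$ otherwise.

Take $\eps>0$ smaller than the mass of every block. Delete the first $\eps$ of mass from each $D$-block, and from each $U$-block that follows a $D$-block. This raises the controlled path by an amount in $[0,\eps]$. The amount is $\eps$ where the remaining part of $\mathrm{d}D$ acts, and $0$ where the remaining part of $\mathrm{d}U$ acts. The new controls therefore solve the Skorokhod problem on $[a,s+\eps]$ up to time $t$. Hence
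\[
Y_t^{a,s+\eps}=Y^{a,s}_t+\eps\chi_t^s,\qquad D_t^{a,s+\eps}=D_t^{a,s}-\eps N_t^s .
\]
The map $s\mapsto Y^{a,s}_t$ is continuous with right derivative $\chi^s_t\in\{0,1\}$, so it is nondecreasing and Lipschitz. The map $s\mapsto D^{a,s}_t$ is convex. A change of variables and Fubini's theorem give
\begin{equation}\label{eq:move2}
v_{a,b}(x)-v_{a,b'}(x)=\int_b^{b'}\E_x\int_0^\infty e^{-qt}\big[qKN^s_t-g(Y^{a,s}_t)\chi_t^s\big]\dd t\dd s .
\end{equation}

For the band $[a,s]$, put $S_1=\inf\{t\ge0:D_t>0\}$, $S_n'=\inf\{t>S_n:U_t>U_{S_n}\}$ and $S_{n+1}=\inf\{t>S_n':D_t>D_{S_n'}\}$. For a.e.\ $t$,
\[
N_t^s=\sum_n1_{\{S_n<t\}},\qquad \chi_t^s=\sum_n1_{\{S_n<t<S_n'\}} .
\]
By right-continuity, $Y_{S_n}=s$ and $Y_{S_n'}=a$ when these times are finite. By uniqueness in the Skorokhod problem, $S_1$ is the first time at which $Y^{a,\infty}$ exceeds $s$. For the same reason, after $S_n$ the process $Y$ follows the process reflected only at $s$ until the latter goes below $a$, which happens at $S_n'$. By the strong Markov property, the expectation in \eqref{eq:move2} equals $\Gamma_D(a,s)\xi_{a,s}(x)$, where
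\begin{equation}\label{eq:xi}
\xi_{a,s}(x):=\sum_n\E_xe^{-qS_n}=\frac{\E_xe^{-qS_1}}{1-\E_s[e^{-qT^\downarrow}]\,\E_a[e^{-qT^\uparrow}]} .
\end{equation}
Here $T^\downarrow$ and $T^\uparrow$ refer to $[a,s]$, and the denominator is $1$ if $a=-\infty$. The denominator is positive and nondecreasing in $s$. The numerator $u(x):=\E_xe^{-qS_1}$ is nondecreasing in $x$.

Finally, let $[x-r,x+r]\subset(a,\infty)$. Then $Y^{a,\infty}_\varrho=X_\varrho\vee a$, and $u(y)=u(y\vee a)$ for all $y$. Thus
\[
\E_x[e^{-q\varrho}u(X_\varrho)]=\E_x\exp\big(-q\inf\{t\ge\varrho:Y_t^{a,\infty}>s\}\big)\le u(x),
\]
and Lemma \ref{lem:dist} gives $(\cL-q)u\le0$ on $(a,\infty)$.
\end{proof}

\subsection{The sign condition}

\begin{definition}
A band $[a^*,b^*]$ satisfies condition (S) if
\begin{align*}
\Gamma_U(a,b^*)&\le0\ \text{ for a.e. }a<a^*, & \Gamma_U(a,b^*)&\ge0\ \text{ for a.e. }a\in(a^*,b^*),\\
\Gamma_D(a^*,b)&\le0\ \text{ for a.e. }b>b^*, & \Gamma_D(a^*,b)&\ge0\ \text{ for a.e. }b\in(a^*,b^*).
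\end{align*}
\end{definition}

\begin{remark}
If $X$ does not have monotone paths, then $\xi_{a,s}>0$ by \eqref{eq:xi}. Condition (S) then has the following meaning, for one initial state $x$ or equivalently for all. The map $b\mapsto v_{a^*,b}(x)$ is nonincreasing up to $b^*$ and nondecreasing afterwards, and the map $a\mapsto v_{a,b^*}(x)$ has the same shape around $a^*$.
\end{remark}

\section{Verification of optimality}\label{sec:ver}

Condition (S) compares a band only with the bands that share one of its endpoints. The next theorem shows that this is enough.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, if a band $[a^*,b^*]$ satisfies {\rm(S)}, then $\pi_{a^*,b^*}$ is optimal.
\end{theorem}

We use a verification lemma that needs no smoothness.

\begin{lemma}\label{lem:ver}
Let $v$ be Lipschitz, with $-C_U\le v'\le C_D$ a.e.\ and $(\cL-q)v+f\ge0$ on $\R$. Then $v\le V$.
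\end{lemma}

\begin{proof}
The derivatives of $v_\eps$ are bounded, and $-C_U\le v_\eps'\le C_D$ and $(\cL-q)v_\eps+f_\eps\ge0$ hold pointwise. Take an admissible $\pi$, put $\tau_n=n\wedge\inf\{t:|Y_t|>n\}$, and apply It\^o's formula to $e^{-qt}v_\eps(Y_t)$. The Brownian integral and the compensated jump integral are martingales, because $v_\eps'$ is bounded and $\int(z^2\wedge|z|)\,\nu(\mathrm{d}z)<\infty$. The change of $v_\eps(Y)$ caused by the controls is at least $-C_U\dd U-C_D\dd D$. Taking expectations and letting $\eps\downarrow0$, we obtain
\[
v(x)\le\E_x\Big[\int_0^{\tau_n}e^{-qt}f(Y_t)\dd t+\int_{[0,\tau_n]}e^{-qt}(C_U\dd U_t+C_D\dd D_t)+e^{-q\tau_n}v(Y_{\tau_n})\Big].
\]
Here we used that $v_\eps\to v$ uniformly on $\R$ and $f_\eps\to f$ uniformly on $[-n,n]$.

The process $e^{-qt}|Y_t|$ tends to $0$, and it is bounded by the integrable variable
\[
\sup_se^{-qs}|X_s|+\int_{[0,\infty)}e^{-qs}\dd(U_s+D_s).
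\]
Let $n\to\infty$, using monotone convergence for $f^+$ and dominated convergence for the other terms. This gives $v(x)\le v^\pi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We check the hypotheses of Lemma \ref{lem:ver} for $v=v_{a^*,b^*}$.

Let $a^*<b<b'<b^*$. By (S) and Proposition \ref{prop:move}, the function $v_{a^*,b}-v_{a^*,b'}$ is nondecreasing. Letting $b'\uparrow b^*$, so is $v_{a^*,b}-v$. Since $v_{a^*,b}$ has slope $C_D$ on $(b,\infty)$, we get $v'\le C_D$ a.e.\ there. As $b\in(a^*,b^*)$ is arbitrary, and $v'\in\{-C_U,C_D\}$ outside the band, $v'\le C_D$ a.e.\ on $\R$. By symmetry, $v'\ge-C_U$ a.e.

Next we show that $H:=(\cL-q)v+f$ is nonnegative on $(a^*,\infty)$. If $b^*=\infty$, this follows from \eqref{eq:harm}. Otherwise let $b^*<b<b'$. By \eqref{eq:move}, \eqref{eq:harm} and (S),
\[
(\cL-q)v_{a^*,b}+f=\int_b^{b'}\Gamma_D(a^*,s)\,(\cL-q)\xi_{a^*,s}\dd s\ge0\quad\text{on }(a^*,b').
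\]
Let $b\downarrow b^*$ and $b'\uparrow\infty$ to obtain the claim. By symmetry, $H\ge0$ on $(-\infty,b^*)$. If $a^*<b^*$, these two open sets cover $\R$. If $a^*=b^*$, then $X$ has bounded variation, so $H$ is a function and the missing point does not matter.
\end{proof}

\section{Necessity of the sign condition}\label{sec:nec}

We now let the prices vary.

\begin{theorem}\label{thm:converse}
Let Assumption \ref{ass} hold, let $C_U,C_D>0$, and let $f$ be bounded below. The following are equivalent.
\begin{enumerate}
\item For every $k>0$, some double barrier strategy is optimal at the prices $(kC_U,kC_D)$.
\item For every $k>0$, some band satisfies {\rm(S)} at the prices $(kC_U,kC_D)$.
\end{enumerate}
If they hold, the value function is convex for every $k>0$.
\end{theorem}

We need three lemmas. The first derives (S) from a monotone solution of a double obstacle problem. It is valid for all prices with $K>0$, and will be used again in Section \ref{sec:suff}.

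\begin{lemma}\label{lem:obst}
Let $[a,b]$ be a band. Let $w:\R\to[0,K]$ be nondecreasing, with $w=0$ on $(-\infty,a)$ and $w=K$ on $(b,\infty)$. Suppose that $\Lambda:=(\cL-q)w+g$ is a signed Radon measure with no atom at $a$ or $b$, and that $\Lambda\ge0$ on $(a,\infty)$ and $\Lambda\le0$ on $(-\infty,b)$. Then $[a,b]$ satisfies {\rm(S)}.
\end{lemma}

\begin{proof}
The hypotheses are preserved by symmetry, with $K-w(-x)$ in place of $w(x)$. So we only treat $\Gamma_D$. For $s>a$, let $Y_t=s-R_t$ be the process reflected at $s$ and started there. Put $T=\inf\{t:Y_t<a-\eps\}$ and
\[
\Gamma^\eps(s):=K-\E\int_0^Te^{-qt}g_\eps(Y_t)\dd t .
\]
By \eqref{eq:GammaR} and dominated convergence, $\Gamma^\eps\to\Gamma_D(a,\cdot)$ in $L^1_{\rm loc}(a,\infty)$.

Apply It\^o's formula to $e^{-qt}w_\eps(Y_t)$. We have $w_\eps(Y_T)=0$ on $\{T<\infty\}$. The downward pushes do not increase $w_\eps(Y)$, and they leave it unchanged if $s>b+\eps$. Therefore
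\[
\Gamma^\eps(s)\ge K-w_\eps(s)-\E\int_0^Te^{-qt}\Lambda_\eps(Y_t)\dd t,
\]
with equality if $s>b+\eps$.

If $s<b-\eps$, then $\Lambda_\eps\le0$ on $(-\infty,s]$, so $\Gamma^\eps(s)\ge0$. If $s>b+\eps$, then $w_\eps(s)=K$. Since $\Lambda_\eps\ge0$ on $(a+\eps,\infty)$, we then have
\[
\Gamma^\eps(s)\le\E\int_0^\infty e^{-qt}\big(|\Lambda_\eps|1_{[a-\eps,a+\eps]}\big)(s-R_t)\dd t,
\]
where the right side is $0$ if $a=-\infty$. Its integral over $s\in\R$ is at most $q^{-1}|\Lambda|([a-2\eps,a+2\eps])$, which tends to $0$. Hence $\Gamma_D(a,\cdot)$ has the required signs.
\end{proof}

For a band $I=[a,b]$, write
\[
G_I(x):=\E_x\int_0^\infty qe^{-qt}\big(C_UU_t^{a,b}+C_DD_t^{a,b}\big)\dd t
\]
for the cost of control alone. Let $V_k$ be the value function at the prices $(kC_U,kC_D)$.

\begin{lemma}\label{lem:env}
Let $C_U,C_D\ge0$. Suppose that for each $k\in(0,k_0]$ the strategy of some band $I_k$ is optimal at the prices $(kC_U,kC_D)$. Then
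\begin{equation}\label{eq:env}
V_k-V_j=\int_j^kG_{I_i}\dd i,\qquad 0<j<k\le k_0,
\end{equation}
and $V_k$ is convex for each $k\le k_0$.
\end{lemma}

\begin{proof}
Using each of $I_j$ and $I_k$ at the other's prices gives $(k-j)G_{I_k}\le V_k-V_j\le(k-j)G_{I_j}$. So $k\mapsto G_{I_k}(x)$ is nonincreasing, and \eqref{eq:env} follows by Riemann sums. An initial push shows that $V_j$ is $jK$-Lipschitz. Letting $j\downarrow0$, we get $V_k(x)-V_k(0)=\int_0^k[G_{I_i}(x)-G_{I_i}(0)]\dd i$. Each $G_{I_i}$ is convex by Lemma \ref{lem:path}(1).
\end{proof}

\begin{lemma}\label{lem:well}
Let $C_U,C_D>0$ and let $I=[a,b]$ be a band. Then $h_I:=(q-\cL)G_I$ is a locally bounded function. It is nonincreasing on $(-\infty,b)$ and nondecreasing on $(a,\infty)$, and
\begin{equation}\label{eq:well}
h_I(x)\ge q\min(C_U,C_D)\operatorname{dist}(x,I).
\end{equation}
\end{lemma}

\begin{proof}
Let $a<b$. By \eqref{eq:harm} with $f=0$, we have $h_I=0$ on $(a,b)$. Put $\tau_b^+=\inf\{t\ge0:X_t>b\}$ and $\tau_a^-=\inf\{t\ge0:X_t<a\}$. By Lemma \ref{lem:path}(1), $G_I'$ is a.e.\ equal to
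\[
p(x):=\E_x\big[C_De^{-q\tau_b^+}1_{\{\tau_b^+<\tau_a^-\}}-C_Ue^{-q\tau_a^-}1_{\{\tau_a^-<\tau_b^+\}}\big].
\]
Let $[x-r,x+r]\subset(a,\infty)$, so that $\varrho\le\tau_a^-$. On $\{\tau_b^+\ge\varrho\}$, the conditional expectation of this payoff at time $\varrho$ is $e^{-q\varrho}p(X_\varrho)$. On $\{\tau_b^+<\varrho\}$, the payoff is $C_De^{-q\tau_b^+}\ge e^{-q\varrho}p(X_\varrho)$. By Lemma \ref{lem:dist}, $h_I'=(q-\cL)p\ge0$ on $(a,\infty)$.

On $(b,\infty)$ the function $p$ equals its maximum $C_D$, so $\cL p\le0$ and $h_I'\ge qC_D$ there. With the symmetric statements, this proves the lemma for $a<b$. For $a=b$, the inequalities pass to the limit from the bands $[a,a+\eps]$, and $h_I$ is a locally bounded function because $X$ has bounded variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Theorem \ref{thm:main} shows that (2) implies (1). Assume (1), with optimal bands $I_k$. Each $V_k$ is convex by Lemma \ref{lem:env}. Let $h_k$ be the right-continuous version of $h_{I_k}$. It is jointly measurable in $(k,x)$, because $k\mapsto\langle h_k,\varphi\rangle$ is measurable for every test function $\varphi$.

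\emph{Step 1: a decomposition of $f$.} Since $f$ is bounded below and $V_j$ is $jK$-Lipschitz, $V_j$ decreases to a finite constant $m$ as $j\downarrow0$. By \eqref{eq:env}, $H_k:=(\cL-q)V_k+f$ satisfies
\begin{equation}\label{eq:decomp}
f-qm=H_k+\int_0^kh_j\dd j .
\end{equation}
The integral is locally integrable, and $0\le h_j(x)\le h_j(x_1)+h_j(x_2)$ for $x_1<x<x_2$. So it is finite everywhere, and c\`adl\`ag by dominated convergence. We use \eqref{eq:decomp} to define $H_k$ pointwise.

Doing nothing until $\varrho$ and then acting optimally costs at least $V_k$. Thus $H_k\ge0$ by Lemma \ref{lem:dist}. Since $H_k=H_{k'}+\int_k^{k'}h_j\dd j$ for $k'>k$, we get
\begin{equation}\label{eq:Hlower}
H_k\ge\int_k^\infty h_j\dd j .
\end{equation}

\emph{Step 2: the bands increase to $\R$.} By \eqref{eq:harm}, $H_k$ vanishes in the interior of $I_k$. If $I_k=\{y\}$, then $V_k=f(y)/q+kG_{I_k}$, so $H_k+kh_k=f-f(y)$. Both terms on the left are nonnegative. Therefore
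\begin{equation}\label{eq:single}
I_k=\{y\}\quad\Longrightarrow\quad H_k\text{ and }h_k\text{ vanish and are continuous at }y .
\end{equation}
In either case $H_k$ vanishes on a countable dense subset of $I_k$. By \eqref{eq:Hlower} and \eqref{eq:well}, $I_j\supset I_k$ for a.e.\ $j>k$.

The same two inequalities give $\int_k^\infty\operatorname{dist}(\pm(n+1),I_j)\dd j<\infty$. So for each $n$ there is $k'>k$ with $I_{k'}\supset[-n,n]$. Then $H_{k'}=0$ on $(-n,n)$, and it follows that \eqref{eq:Hlower} is an equality.

\emph{Step 3: the obstacle problem.} Fix $k$, and let $[a,b]$ be the closed convex hull of $\bigcup_{i\le k}I_i$. Countably many of the $I_i$ have the same hull, so $I_j\supset[a,b]$ for a.e.\ $j>k$. Hence $[a,b]$ is a band. By Lemma \ref{lem:well} and equality in \eqref{eq:Hlower}, $H_k$ is nonincreasing on $(-\infty,b)$ and nondecreasing on $(a,\infty)$.

We claim that $H_k$ is continuous at the finite endpoints of $[a,b]$. If $a=b$, this is \eqref{eq:single}. Let $a<b<\infty$ and $i\le k$. Either the left endpoint of $I_i$ is below $b$, or $I_i=\{b\}$. By Lemma \ref{lem:well} or \eqref{eq:single}, the jump of $h_i$ at $b$ is nonnegative. So is the jump of $H_k$. As $f$ is continuous, \eqref{eq:decomp} forces the latter to be zero. The endpoint $a$ is symmetric.

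Now apply Lemma \ref{lem:obst} at the prices $(kC_U,kC_D)$ to $w=V_k'+kC_U$, where $V_k'$ is the right derivative. Here $\Lambda=H_k'$, and all the hypotheses have been checked.
\end{proof}

\section{An explicit condition on the running cost}\label{sec:suff}

For $z>0$, let $\onu_+(z):=\nu((z,\infty))$ and $\onu_-(z):=\nu((-\infty,-z))$. Fix $\eta_-,\eta_+\in[0,\infty)$. Let $\cX(\eta_-,\eta_+)$ be the class of L\'evy processes with finite mean for which
\[
e^{\eta_-z}\,\onu_-(z)\quad\text{and}\quad e^{\eta_+z}\,\onu_+(z)\quad\text{are nonincreasing on }(0,\infty).
\]
When $\nu$ has a density, this says that the hazard rates $-\onu_\pm'/\onu_\pm$ are at least $\eta_\pm$. The class $\cX(0,0)$ contains every L\'evy process with finite mean. On a side with no jumps, any rate may be chosen.

\begin{definition}
The running cost satisfies condition (C) if, for some version of $g=f'+qC_U$,
\begin{enumerate}
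\item[(C1)] $\min(g^+,qK)$ is nondecreasing;
\item[(C2)] $e^{\eta_-x}\,(g(x)-qK)^+$ is nondecreasing;
\item[(C3)] $e^{-\eta_+x}\,g^-(x)$ is nonincreasing.
\end{enumerate}
\end{definition}

For $f\in C^2$ this is \eqref{eq:curv}. Every convex $f$ satisfies (C). Whenever (C) holds, we work with such a version of $g$.

\begin{remark}\label{rem:lower}
Call $(C_U',C_D')$ \emph{lower prices} if $C_U'\le C_U$, $C_D'\le C_D$ and $C_U'+C_D'>0$; equality is allowed. Condition (C) passes to lower prices. Indeed, (C1) says that the projection $p$ of $f'$ onto $[-qC_U,qC_D]$ is nondecreasing. Moreover $(f'-qC_D')^+=(f'-qC_D)^++(p-qC_D')^+$, and the symmetric identity holds on the other side.
\end{remark}

\subsection{Existence of $(a^*,b^*)$}

\begin{theorem}\label{thm:explicit}
Let Assumption \ref{ass} hold and let $X\in\cX(\eta_-,\eta_+)$. Suppose that $f$ satisfies {\rm(C)}, and that
\begin{equation}\label{eq:nondeg}
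\sup f'>-qC_U,\qquad \inf f'<qC_D .
\end{equation}
Then some band $[a^*,b^*]$ satisfies {\rm(S)}. The strategy $\pi_{a^*,b^*}$ is optimal, and $V$ is convex.
\end{theorem}

Condition \eqref{eq:nondeg} can fail only if $f(x)+qC_Ux$ is nonincreasing, or $f(x)-qC_Dx$ is nondecreasing, on the whole line. The main step of the proof concerns compound Poisson processes.

\begin{lemma}\label{lem:CP}
Let $X\in\cX(\eta_-,\eta_+)$ be compound Poisson without drift, and let $g$ be bounded and satisfy {\rm(C1)--(C3)}. Then there is a nondecreasing $w:\R\to[0,K]$ such that
\[
\Lambda(x):=\int[w(x+z)-w(x)]\,\nu(\mathrm{d}z)-qw(x)+g(x)
\]
satisfies $\Lambda\ge0$ on $\{w>0\}$, $\Lambda\le0$ on $\{w<K\}$, and $|\Lambda|\le|g|$.
\end{lemma}

\begin{proof}
Let $\lambda=\nu(\R)$. The map that sends $w$ to the projection of
\[
\frac1{q+\lambda}\Big(g+\int w(\cdot+z)\,\nu(\mathrm{d}z)\Big)
\]
onto $[0,K]$ is a contraction on the bounded Borel functions. Its fixed point $w$ has the two sign properties. Where $\Lambda>0$ we have $w=K$, and so $\Lambda\le g-qK$. Where $\Lambda<0$ we have $w=0$, and so $\Lambda\ge g$. Thus $|\Lambda|\le|g|$.

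Suppose that $M:=\sup_{x\le y}[w(x)-w(y)]>0$. For $0<\eps<M$, choose $x<y$ with $w(x)-w(y)>M-\eps$. Put $\theta_\pm=e^{-\eta_\pm(y-x)}$ and
\[
J_-(s)=\int_{z<0}[w(s)-w(s+z)]\,\nu(\mathrm{d}z),\qquad J_+(s)=\int_{z>0}[w(s+z)-w(s)]\,\nu(\mathrm{d}z).
\]
Let $P=J_-(x)$ and $Q=J_+(y)$. By the choice of $x$ and $y$, we have $w<w(x)+\eps$ on $(-\infty,y]$ and $w>w(y)-\eps$ on $[x,\infty)$. Hence
\begin{equation}\label{eq:PQ}
P\ge-\lambda\eps,\qquad Q\ge-\lambda\eps .
\end{equation}
We claim that
\begin{equation}\label{eq:couple}
J_-(y)\le\theta_-P+\lambda\eps,\qquad J_+(x)\le\theta_+Q+\lambda\eps .
\end{equation}

Let $\lambda_-=\nu((-\infty,0))$, and let $B_s$ be the image of $\nu|_{(-\infty,0)}$ under $z\mapsto s+z$. The measures $A=\theta_-B_x+(1-\theta_-)\lambda_-\delta_x$ and $B_y$ both have mass $\lambda_-$. For $s<x$,
\[
A((-\infty,s))=\theta_-\onu_-(x-s)\ge\onu_-(y-s)=B_y((-\infty,s)),
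\]
while $A((-\infty,s))=\lambda_-$ for $s>x$. So $A$ and $B_y$ have a coupling carried by pairs $x'\le y'$, and therefore $\int w\dd A-\int w\dd B_y\le\lambda_-M$. The left side equals $\lambda_-[w(x)-w(y)]-\theta_-P+J_-(y)$. This gives the first inequality in \eqref{eq:couple}, and the second is symmetric.

Since $w(x)>0$ and $w(y)<K$, we have $\Lambda(x)\ge0\ge\Lambda(y)$. With \eqref{eq:couple}, this yields
\begin{equation}\label{eq:two}
\begin{split}
g(x)&\ge qw(x)+P-\theta_+Q-\lambda\eps,\\
g(y)&\le qw(y)+\theta_-P-Q+\lambda\eps .
\end{split}
\end{equation}
By (C1), one of the following three cases occurs.

(i) $g(x)\le g(y)$. Then \eqref{eq:two} gives
\[
q[w(x)-w(y)]\le-(1-\theta_-)P-(1-\theta_+)Q+2\lambda\eps .
\]

(ii) $g(x)>g(y)\ge qK$. By (C2), $g(y)-qK\ge\theta_-[g(x)-qK]$. Then \eqref{eq:two} gives
\[
q[w(x)-w(y)]\le q[K-w(y)]-q\theta_-[K-w(x)]\le-(1-\theta_-\theta_+)Q+2\lambda\eps .
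\]

(iii) $0\ge g(x)>g(y)$. By (C3), $g(x)\le\theta_+g(y)$. Then \eqref{eq:two} gives
\[
q[w(x)-w(y)]\le q[w(x)-\theta_+w(y)]\le-(1-\theta_-\theta_+)P+2\lambda\eps .
\]
In each case \eqref{eq:PQ} implies $q(M-\eps)\le4\lambda\eps$, which is false for small $\eps$. Hence $w$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
\emph{Step 1: approximation.} Put
\[
\gamma_{n,\pm}(z)=\min\big(\onu_\pm(z),\,ne^{-\eta_\pm z}\big),\qquad \mu_n=\mu-\int_0^\infty(\gamma_{n,+}-\gamma_{n,-})\dd z .
\]
Choose $\beta_n\ge\max(\eta_-,\eta_+,n(1+|\mu_n|))$. Let $X^n$ be the compound Poisson process without drift whose L\'evy tails are
\[
\onu_{n,\pm}(z)=\gamma_{n,\pm}(z)+\big(\beta_n\mu_n^\pm+\sigma^2\beta_n^2/4\big)e^{-\beta_nz}.
\]
Then $X^n\in\cX(\eta_-,\eta_+)$. For $\varphi\in C_c^\infty(\R)$, its generator is
\[
\cL_n\varphi(x)=\int_0^\infty\big[\varphi'(x+z)\onu_{n,+}(z)-\varphi'(x-z)\onu_{n,-}(z)\big]\dd z .
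\]
Expanding $\varphi'$ in the exponential terms gives, with an error of order $1/n$ in $L^1(\R)$,
\begin{align*}
\cL_n\varphi=\mu\varphi'+\frac{\sigma^2}{2}\varphi''&+\int_0^\infty[\varphi'(\cdot+z)-\varphi']\,\gamma_{n,+}(z)\dd z\\
&+\int_0^\infty[\varphi'-\varphi'(\cdot-z)]\,\gamma_{n,-}(z)\dd z+O(1/n).
\end{align*}
We have $\gamma_{n,\pm}\uparrow\onu_\pm$ and $\int_0^\infty(z\wedge1)\onu_\pm(z)\dd z<\infty$. Hence $\cL_n\varphi\to\cL\varphi$ in $L^1(\R)$, and likewise $\cL_n^*\varphi\to\cL^*\varphi$.

The projection $g_n$ of $g$ onto $[-n,qK+n]$ satisfies (C1)--(C3). Let $w_n$ and $\Lambda_n$ be given by Lemma \ref{lem:CP} for $X^n$ and $g_n$. By Helly's theorem, a subsequence of $w_n$ converges pointwise to a nondecreasing $w:\R\to[0,K]$. Along it, $\Lambda_n\to\Lambda:=(\cL-q)w+g$ as distributions. So $\Lambda$ is a function with $|\Lambda|\le|g|$. Put
\[
a^*=\inf\{x:w(x)>0\},\qquad b^*=\sup\{x:w(x)<K\},
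\]
so that $a^*\le b^*$. If $x>a^*$, then $w_n>0$ on $[x,\infty)$ for large $n$. Hence $\Lambda\ge0$ on $(a^*,\infty)$. Similarly $\Lambda\le0$ on $(-\infty,b^*)$.

\emph{Step 2: $[a^*,b^*]$ is a band.} If $w\equiv0$, then $g=\Lambda\le0$ a.e. But \eqref{eq:nondeg} and (C1) give $g>0$ on a half-line. So $a^*<\infty$, and by symmetry $b^*>-\infty$.

Suppose $a^*=b^*$. Then $\cL1_{(a^*,\infty)}=(\Lambda+qw-g)/K$ is locally bounded. It equals $\onu_+(a^*-x)$ for $x<a^*$ and $-\onu_-(x-a^*)$ for $x>a^*$, so $\nu$ is finite. It then differs by a bounded function from $\frac{\sigma^2}2\delta'_{a^*}+c\,\delta_{a^*}$, so $\sigma=0$. Thus $X$ has bounded variation.

Suppose $b^*=\infty$. Then $g\le(q-\cL)w$ on $\R$. Testing against translates of a smooth probability density $\varphi$ on $[0,1]$ shows that $\int g(x+y)\varphi(y)\dd y$ is bounded above in $x$. If $g(x)>qK$, this integral is at least $e^{-\eta_-}[g(x)-qK]$ by (C2). So $g$ is bounded above. Since $g>0$ near $+\infty$, the function $f$ is Lipschitz on every half-line $[x,\infty)$. The case $a^*=-\infty$ is symmetric.

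Thus $[a^*,b^*]$ is a band. Lemma \ref{lem:obst} gives (S), and Theorem \ref{thm:main} gives optimality.

\emph{Step 3: convexity.} By \eqref{eq:nondeg}, we can tilt so that $qC_U\in(0,qK)$ and $\inf g\le qC_U\le\sup g$. Then $C_U,C_D>0$ and $\inf f'\le0\le\sup f'$. So \eqref{eq:nondeg} holds at the prices $(kC_U,kC_D)$ for all $k\in(0,1]$, and so does (C) by Remark \ref{rem:lower}. Steps 1 and 2, together with Lemma \ref{lem:env}, show that $V$ is convex.
\end{proof}

\subsection{Sharpness}
Call $f$ \emph{coercive} if $f(x)+qC_Ux\to\infty$ as $x\to-\infty$ and $f(x)-qC_Dx\to\infty$ as $x\to\infty$.

\begin{theorem}\label{thm:sharp}
Let $f\in C^1(\R)$ be coercive, and let $\eta_-,\eta_+\in[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item The function $f$ satisfies {\rm(C)}.
\item For every $X\in\cX(\eta_-,\eta_+)$, at the prices $(C_U,C_D)$ and at all lower prices, some double barrier strategy is optimal.
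\item For every $X\in\cX(\eta_-,\eta_+)$, at the prices $(C_U,C_D)$, some double barrier strategy is optimal and $V$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Coercivity gives \eqref{eq:nondeg} at all lower prices. So (1) implies (2), by Remark \ref{rem:lower} and Theorem \ref{thm:explicit}. From now on we tilt so that $C_U=0$, $C_D=K$ and $f'=g$. Lemma \ref{lem:env} shows that (2) implies (3).

Assume (3), and fix $\eta>\eta_-$. For $\lambda\ge0$, consider the compound Poisson process without drift with $\onu_-(z)=\lambda e^{-\eta z}$ and $\onu_+=0$. It belongs to $\cX(\eta_-,\eta_+)$. Its value function $V^\lambda$ is convex, with slopes in $[0,K]$. Put
\begin{equation}\label{eq:Hlam}
\begin{split}
H^\lambda(x)&:=f(x)+\lambda\int_0^\infty V^\lambda(x-z)\,\eta e^{-\eta z}\dd z-(q+\lambda)V^\lambda(x)\\
&=f(x)-qV^\lambda(x)-\lambda\int_0^\infty (V^\lambda)'(x-z)\,e^{-\eta z}\dd z .
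\end{split}
\end{equation}
Waiting for the first jump and then acting optimally shows that $H^\lambda\ge0$, with equality on any optimal band. Lemma \ref{lem:ver}, for the process with rate $\lambda'$, applies to $V^\lambda-|\lambda-\lambda'|K/(q\eta)$. Hence $\lambda\mapsto V^\lambda$ is continuous in the uniform norm.

\emph{Step 1: the case $\lambda=0$.} Let $[a_0,b_0]$ be an optimal band for the constant process. Then $f\ge qV^0$, with equality on $[a_0,b_0]$. By coercivity, $a_0$ and $b_0$ are finite. Comparing one-sided derivatives gives $g(a_0)\le0$ and $g(b_0)\ge qK$, so $a_0<b_0$. On $(a_0,b_0)$ we have $g=q(V^0)'$. Therefore $g$ is nondecreasing on $[a_0,b_0]$, with $g(a_0)=0$ and $g(b_0)=qK$. Moreover $a_0$ minimizes $f$, and $f>f(a_0)$ on $(b_0,\infty)$.

\emph{Step 2: choice of the rate.} Fix $x_0>b_0$, and let $\Sigma$ be the set of $\lambda\ge0$ for which $V^\lambda$ has slope $K$ on $(x_0,\infty)$. It is closed and contains $0$. It is bounded, because for $\lambda\in\Sigma$,
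\[
0\le H^\lambda(x_0+1)\le f(x_0+1)-f(a_0)-\lambda Ke^{-\eta}.
\]
Let $\hat\lambda=\max\Sigma$. Take $\lambda>\hat\lambda$, with an optimal band $[a,b]$. Since $\lambda\notin\Sigma$, we have $x_0<b$.

Suppose that $x_0<a$. As $V^\lambda$ is constant on $(-\infty,a]$ and $H^\lambda(a)=0$, we get $f(a)=qV^\lambda(a_0)$. The state can be held at $a_0$ by upward pushes, which are free, so $qV^\lambda(a_0)\le f(a_0)$. This contradicts $a>b_0$. Hence $x_0\in[a,b]$ and $H^\lambda(x_0)=0$. By continuity, $H^{\hat\lambda}(x_0)=0$.

\emph{Step 3: a tangent inequality.} By \eqref{eq:Hlam}, $H^{\hat\lambda}$ is a $C^1$ function minus a convex function. So its right derivative is at most its left derivative, and both vanish at the minimum $x_0$.

Write $f(x)-qKx=F(u)$, where $u=-e^{-\eta x}$, and put $u_0=-e^{-\eta x_0}$. Since $\hat\lambda\in\Sigma$, formula \eqref{eq:Hlam} shows that $H^{\hat\lambda}(x)-F(u)$ is affine in $u$ for $x\ge x_0$. Therefore
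\[
F(u)\ge F(u_0)+F'(u_0)(u-u_0),\qquad u_0\le u<0 .
\]
This holds for every $x_0>b_0$. It says that each chord slope $[F(u)-F(u_0)]/(u-u_0)$ has a nonnegative derivative in its left endpoint $u_0$. So $F$ is convex on $(-e^{-\eta b_0},0)$. Equivalently, $e^{\eta x}[g(x)-qK]$ is nondecreasing on $[b_0,\infty)$.

Let $\eta\downarrow\eta_-$. Then $e^{\eta_-x}[g(x)-qK]$ is nondecreasing on $[b_0,\infty)$, and it vanishes at $b_0$. By symmetry, $e^{-\eta_+x}g(x)$ is nondecreasing on $(-\infty,a_0]$, and it vanishes at $a_0$. Together with Step 1, this gives (C).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Spectrally negative case}\label{sec:SN}
Let $X$ have no positive jumps, and suppose it is not the negative of a subordinator. Let $W$ be its $q$-scale function, which vanishes on $(-\infty,0)$, and let $Z(x)=1+q\int_0^xW(y)\dd y$. The analysis in \cite{BY} is based on the function
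\[
\Gamma(a,b):=K+\int_a^bW(b-y)g(y)\dd y .
\]
Put $\ell=b-a$. We use the $q$-potential measures of the reflected processes, started at $0$ and killed on exceeding $\ell$; see \cite[Theorem 1]{Pis} or \cite[Theorem 8.11]{Kyp}. For $X$ minus its running infimum, and for the drawdown $R$, they are respectively
\[
\frac{W(\ell-y)}{Z(\ell)}\dd y\qquad\text{and}\qquad\frac{W(\ell)}{W'(\ell+)}W(\mathrm{d}y)-W(y)\dd y,\qquad y\in[0,\ell],
\]
where $W(\mathrm{d}y)$ includes the atom $W(0)$ at $0$. Hence, for a.e.\ $b$ in the second formula,
\[
\Gamma_U(a,b)=\frac{\Gamma(a,b)}{Z(b-a)},\qquad
\Gamma_D(a,b)=-\frac{W(b-a)^2}{W'(b-a)}\,\frac{\partial}{\partial b}\frac{\Gamma(a,b)}{W(b-a)} .
\]
For a bounded band, (S) therefore says two things:
\begin{enumerate}
\item[(i)] $\Gamma(\cdot,b^*)$ is nonpositive on $(-\infty,a^*)$ and nonnegative on $(a^*,b^*)$;
\item[(ii)] $b\mapsto\Gamma(a^*,b)/W(b-a^*)$ is nonincreasing on $(a^*,b^*)$ and nondecreasing on $(b^*,\infty)$.
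\end{enumerate}

Theorem 5.2 of \cite{BY} is proved under Assumptions 2.1, 2.2 and 5.1 of that paper, in its Case 1. These imply our Assumption \ref{ass}. They also provide the following facts, the second of which is established in \cite[Section 3.2]{BY}.
\begin{enumerate}
\item[(B1)] There is $\overline a$ such that $g\le0$ on $(-\infty,\overline a)$ and $g\ge0$ on $(\overline a,\infty)$, and $g$ is piecewise continuous.
\item[(B2)] There are finite $\underline a<a^*<\overline a<b^*$ such that $\Gamma(a^*,\cdot)\ge\Gamma(a^*,b^*)=0$, and $\lim_{b\to\infty}\Gamma(a,b)=-\infty$ for $a<\underline a$.
\item[(B3)] For every $a<\overline a$ there is $\tilde b(a)\in[\overline a,\infty]$ such that $\Gamma(a,\cdot)$ is nonincreasing on $(a,\tilde b(a))$ and strictly increasing on $(\tilde b(a),\infty)$.
\end{enumerate}

\begin{proposition}
Under {\rm(B1)--(B3)}, the band $[a^*,b^*]$ satisfies {\rm(S)}. Thus Theorem \ref{thm:main} contains \cite[Theorem 5.2]{BY}.
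\end{proposition}

\begin{proof}
We have $\partial_a\Gamma(a,b)=-g(a)W(b-a)$. So $\Gamma(\cdot,b^*)$ is nondecreasing up to $\overline a$ and nonincreasing afterwards. It equals $0$ at $a^*$ and $K$ at $b^*$, which gives (i). On $(a^*,b^*)$, the function $\Gamma(a^*,\cdot)$ is nonnegative and nonincreasing. This gives the first half of (ii).

Fix $b>b^*$. For $y\le a^*$, put $\psi(y)=\Gamma(y,b)-\min_{s\in[\overline a,b]}\Gamma(y,s)$. The minimum is attained at $\tilde b(y)\wedge b$. The function $\psi$ is locally Lipschitz, and comparison at the minimizer gives, for a.e.\ $y$,
\[
\psi'(y)=|g(y)|\,u_y(b),\qquad u_y(x):=\big(W(x-y)-W(\tilde b(y)-y)\big)^+,
\]
with $u_y=0$ if $\tilde b(y)=\infty$. By (B2) and (B3), $\psi=0$ on $(-\infty,\underline a)$ and $\psi(a^*)=\Gamma(a^*,b)$. Hence
\[
\Gamma(a^*,b)=\int_{\underline a}^{a^*}|g(y)|\,u_y(b)\dd y,\qquad b>b^* .
\]

It remains to show that $u_y(x)/W(x-a^*)$ is nondecreasing in $x>a^*$. Let $a^*<x<b$, and let $\tau$ be the exit time of $X$ from $[a^*,b]$. Recall that $\E_x[e^{-q\tau_b^+};\tau_b^+<\tau_y^-]=W(x-y)/W(b-y)$; see \cite[Theorem 8.1]{Kyp}. By the strong Markov property, $W(x-y)=\E_x[e^{-q\tau}W(X_\tau-y)]$. Since $u_y$ vanishes on $(-\infty,a^*]$, we obtain
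\[
u_y(x)\le\E_x[e^{-q\tau}u_y(X_\tau)]=u_y(b)\,\frac{W(x-a^*)}{W(b-a^*)} .\qedhere
\]
\end{proof}

The inclusion is strict. Let $X$ be $\sqrt2$ times a standard Brownian motion and let $q=1$, so that $W=\sinh$ on $[0,\infty)$. Take $C_U=0$, $C_D=1$, and
\[
f(x)=-x\quad(x<0),\qquad f(x)=x+1-e^{-x}\quad(x\ge0).
\]
Condition (C) holds with $\eta_-=1$ and $\eta_+=0$, so Theorem \ref{thm:explicit} gives a band satisfying (S). On the other hand, for $a<0<b$,
\[
\partial_b\Gamma(a,b)=\tfrac52\sinh b-\sinh(b-a)+\tfrac12be^{-b}.
\]
At $a=-\log(5/2)$ this equals $e^{-b}(b/2-21/20)$, which is positive at $b=3$. For slightly smaller $a$ it is still positive at $b=3$, but it tends to $-\infty$ as $b\to\infty$. So (B3) fails.

\subsection{Two-sided jumps and concave costs}
Let $\eta>0$, and suppose that $\nu$ has a density $\kappa$ such that $e^{\eta z}\kappa(z)$ and $e^{\eta z}\kappa(-z)$ are nonincreasing in $z>0$. Since
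\[
e^{\eta z}\,\onu_\pm(z)=\int_0^\infty e^{-\eta s}\,e^{\eta(z+s)}\kappa(\pm(z+s))\dd s,
\]
we have $X\in\cX(\eta,\eta)$, whatever the drift and the Gaussian part. For suitable $\eta$, this covers double exponential jump diffusions, variance gamma processes and tempered stable processes.

Let $\alpha\ge q\max(C_U,C_D)$, and consider
\[
f(x)=\alpha|x|+\int_0^{|x|}\zeta(y)\dd y,
\]
where $\zeta\ge0$ and $e^{\eta y}\zeta(y)$ is nondecreasing on $[0,\infty)$. Then (C) and \eqref{eq:nondeg} hold. By Theorem \ref{thm:explicit}, a double barrier strategy is optimal and $V$ is convex. For every $M>0$, this applies to
\[
f(x)=\alpha|x|+M\big(1-e^{-\eta|x|}\big)\qquad\text{and}\qquad f(x)=\alpha|x|+M\log(1+\eta|x|),
\]
which are strictly concave on both half-lines. It also applies to $\zeta(y)=Me^{\sin(\eta y)}$, for which $f$ has infinitely many inflection points on each side.

\end{document}
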